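# The Exact Sample Size for a High-Dimensional Two-Sample Test When the Principal Components May Be Dependent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aoshima and Yata (2011) gave a two-stage test for two high-dimensional means, designed to have size $\alpha$ and power $1-\beta$ when $\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2\ge\Delta_L$. They bound the fourth moments of the principal component scores and also restrict the dependence between the scores. We study all sequential procedures whose guarantee rests only on a known fourth-moment bound $\kappa>3$. For Gaussian populations with equal means, no dominant eigenvalue and $\mathrm{tr}(\boldsymbol\Sigma_i)/\Delta_L\to\infty$, we give (1) an *exact first-order lower bound* on the sample sizes needed to accept with probability $1-\alpha$, and (2) a *procedure that attains it* to any prescribed relative accuracy without knowing the covariance matrices. For proportional covariance matrices, this yields (3) an *explicit threshold* for $\Delta_L$. Below it the Aoshima–Yata sample size is still enough to first order, and above it that size is too small for every procedure. For identity covariance matrices, $\alpha=0.05$ and $\beta=0.1$, the threshold is $6.67$. We also show that (4) in every dimension, the *least expected sample size* at a Gaussian null has order $1+\mathrm{tr}(\boldsymbol\Sigma_i^2)^{1/2}/\Delta_L+\{\mathrm{tr}(\boldsymbol\Sigma_i)/\Delta_L\}^{1/2}$. Three stages attain this order uniformly, while two stages with a fixed pilot size cannot.

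**Keywords:** HDLSS; Lower bound; Poisson approximation; Sample size determination; Three-stage procedure; Two-sample test.

**Subject Classifications:** 62L10; 62H15; 60F05.

## 1. INTRODUCTION

In microarray and imaging studies, each individual supplies thousands of measurements and individuals are expensive. For such high-dimension, low-sample-size (HDLSS) data, one wants to know how many individuals a stated accuracy requires. The answer involves unknown variances, and since Stein (1945) the remedy has been to estimate them while sampling. For a scalar mean, Chow and Robbins (1965) showed that not knowing the variance or the shape of the distribution costs nothing to first order. Aoshima and Yata (2011), hereafter AY, brought this approach to HDLSS data.

Let $\pi_1,\pi_2$ be independent $p$-variate populations with unknown means $\boldsymbol\mu_i$ and covariance matrices $\boldsymbol\Sigma_i>\mathbf O$. Let $\lambda_{i1}\ge\dots\ge\lambda_{ip}$ be the eigenvalues and $\mathbf h_{ij}$ orthonormal eigenvectors. The *scores* of $\mathbf x\sim\pi_i$ are $z_j=\lambda_{ij}^{-1/2}\mathbf h_{ij}^T(\mathbf x-\boldsymbol\mu_i)$. Write
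$$t_i=\mathrm{tr}(\boldsymbol\Sigma_i),\qquad F_i=\mathrm{tr}(\boldsymbol\Sigma_i^2)^{1/2},\qquad \Delta=\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2 .$$
Fix $\alpha,\beta\in(0,1/2)$, and let $z_\alpha$ be the upper $\alpha$ point of $N(0,1)$. To test $H_0:\Delta=0$ against $\Delta\ge\Delta_L$, the two-stage procedure of AY takes $\{1+o_p(1)\}C_i$ observations from $\pi_i$, where
$$C_i=\sqrt2\,(z_\alpha+z_\beta)\,F_i^{1/2}(F_1^{1/2}+F_2^{1/2})/\Delta_L. \tag{1.1}$$

Their standing assumption is that the scores have bounded fourth moments. Fix $\kappa>3$, and let $\mathcal P_\kappa$ be the class of distributions that have an eigenbasis with $E(z_j^4)\le\kappa$ for all $j$. A *procedure* takes observations one at a time, chooses each population from the past data, may randomize, and stops almost surely with sample sizes $N_1,N_2$. We call it *valid* if, for all $\pi_1,\pi_2\in\mathcal P_\kappa$,
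$$P(\text{reject }H_0)\le\alpha\ \text{ when }\Delta=0,\qquad P(\text{accept }H_0)\le\beta\ \text{ when }\Delta\ge\Delta_L .$$

All populations below belong to $\mathcal P_\kappa$. The following conditions are used only to describe the populations at which we evaluate sample sizes:

**(C-i)** $\pi_1$ and $\pi_2$ are Gaussian;

**(C-ii)** in each population, $E(z_j^2z_k^2)=1$ and $E(z_jz_kz_lz_m)=0$ for $j\ne k,l,m$;

**(C-iii)** $\mathrm{tr}(\boldsymbol\Sigma_i^4)/F_i^4\to0$ and $t_i/\Delta_L\to\infty$ as $p\to\infty$, for $i=1,2$.

**Remark 1.1.** Each of the assumptions (A-i), (A-ii) and (A-iii) of AY implies (C-ii). Their assumption (A-iv) says that $t_i=O(p)$, $F_i^2=O(p)$ and $\mathrm{tr}(\boldsymbol\Sigma_i^4)=o(p^2)$. Together with their conditions $\liminf\lambda_{ip}>0$ and $\Delta_L=o(p^{1/2})$, it implies (C-iii).

Restrictions like (C-ii) appear in Bai and Saranadasa (1996), Chen and Qin (2010) and Aoshima and Yata (2018). Wang and Xu (2022) relax them to a kurtosis bound in every direction. For Gaussian models and fixed sample sizes, the optimal order $F_i/\Delta_L$ is known; see Baraud (2002), Ingster and Suslina (2003) and, for unknown covariance matrices, Blanchard and Fermanian (2021). The last paper also gives upper bounds for bounded data. These results do not say what a power guarantee costs when the scores may be arbitrarily dependent.

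This paper determines that cost. The obstacle is a mixture of many Gaussian components, which looks Gaussian until two observations fall in the same component. Collision arguments of this kind are known from Paninski (2008), Barber (2020) and Lee and Barber (2021). We show that such mixtures belong to $\mathcal P_\kappa$. We then show that, combined with a Gaussian shift, they are least favorable over the whole class, with the exact constant.

Section 2 gives the exact lower bound. Section 3 treats the expected sample size and the number of stages. Section 4 attains the bound and compares it with (1.1). Proofs are in the Appendix.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For samples of sizes $\mathbf n=(n_1,n_2)$ with means $\bar{\mathbf x}_i$ and unbiased covariance matrices $\mathbf S_i$, the statistic of Chen and Qin (2010) is
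$$\tilde T_{\mathbf n}=\|\bar{\mathbf x}_1-\bar{\mathbf x}_2\|^2-\mathrm{tr}(\mathbf S_1)/n_1-\mathrm{tr}(\mathbf S_2)/n_2 .$$
From $2r$ observations of $\pi_i$ we form $\mathbf y_{ik}=(\mathbf x_{i,2k-1}-\mathbf x_{i,2k})/\sqrt2$, $k\le r$. Unbiased estimators of $t_i$ and $\mathrm{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)$ are
$$\hat t_i=\sum_k\frac{\|\mathbf y_{ik}\|^2}{r},\qquad W_{ii}=\sum_{k\ne l}\frac{(\mathbf y_{ik}^T\mathbf y_{il})^2}{r(r-1)},\qquad W_{12}=W_{21}=\sum_{k,l}\frac{(\mathbf y_{1k}^T\mathbf y_{2l})^2}{r^2}. \tag{1.2}$$

## 2. EXACT LOWER BOUND FOR THE SAMPLE SIZE

Let the populations, $\Delta_L$ and the procedure depend on $p$, with $\boldsymbol\mu_1=\boldsymbol\mu_2$. We call a nonrandom pair $\mathbf n$ of positive integers *adequate* for the procedure if
$$\liminf_{p\to\infty}P(\text{accept }H_0,\ N_1\le n_1,\ N_2\le n_2)\ge1-\alpha. \tag{2.1}$$
Under the assumptions of AY, their Theorem 3.3 and Remark 3.4 show that some $n_i=\{1+o(1)\}C_i$ is adequate for their test.

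### 2.1. THE BOUNDARY

Put
$$\boldsymbol\Gamma=\frac{\boldsymbol\Sigma_1}{n_1}+\frac{\boldsymbol\Sigma_2}{n_2},\qquad s_{\mathbf n}=\sqrt{2\,\mathrm{tr}(\boldsymbol\Gamma^2)},\qquad a_{\mathbf n}=2\max_{i}\frac{t_i}{n_i^2},$$
and define, for $s,a\ge0$,
$$D(s,a)=\max_{-z_\beta\le w\le z_\alpha}\Big\{(z_\alpha-w)s+a\log\frac{\Phi(w)}{\beta}\Big\}. \tag{2.2}$$
The function $D$ is continuous, nondecreasing in each argument and homogeneous of degree one.

Let $M=\phi/\Phi$ and $L=\log\{(1-\alpha)/\beta\}$. The expression in braces is concave in $w\in\mathbb R$, with derivative $aM(w)-s$. Hence
$$D(s,a)=\begin{cases}(z_\alpha+z_\beta)s&\text{if } s\ge aM(-z_\beta),\\ La&\text{if } s\le aM(z_\alpha),\end{cases}\tag{2.3}$$
and in the remaining case $D$ strictly exceeds both expressions.

### 2.2. SAMPLE SIZE DETERMINATION

**Theorem 2.1.** *Assume (C-i), (C-iii) and $\boldsymbol\mu_1=\boldsymbol\mu_2$. If $\mathbf n$ is adequate for a valid procedure, then*
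$$\limsup_{p\to\infty}D(s_{\mathbf n},a_{\mathbf n})/\Delta_L\le1 .$$

**Remark 2.1.** Normal approximation alone leads to $(z_\alpha+z_\beta)s_{\mathbf n}\le\Delta_L$. To understand the second term of (2.2), replace $\pi_1$ by a mixture with $K$ random Gaussian centres. This moves the mean by a squared distance of about $t_1/K$. With probability about $\exp\{-n_1^2/(2K)\}$, no component is sampled twice and the change is invisible. The maximum over $w$ divides $\Delta_L$ between this hidden shift and an ordinary one.

**Remark 2.2.** Suppose also that $\Delta_L$ is bounded and that the Gaussian populations satisfy (A-iv) and $\liminf\lambda_{ip}>0$. Then the alternatives in the proof can be chosen to satisfy these conditions too. In this case the bound remains in force when power is required only asymptotically and only under the covariance assumptions of AY.

## 3. EXPECTED SAMPLE SIZE AND THE NUMBER OF STAGES

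### 3.1. LOWER BOUNDS IN EVERY DIMENSION

A *two-stage procedure with pilot size $m$* takes a fixed number $m\ge1$ of observations from each population and determines $N_1,N_2$ from them.

**Theorem 3.1.** *There is $c=c(\alpha,\beta,\kappa)>0$ with the following property. For any $p$ and $\Delta_L$, any valid procedure, and any Gaussian populations with $\boldsymbol\mu_1=\boldsymbol\mu_2$,*
$$E(N_i)\ge c\Big(1+\frac{F_i}{\Delta_L}+\sqrt{\frac{t_i}{\Delta_L}}\Big),\qquad i=1,2. \tag{3.1}$$
*If the procedure has two stages and pilot size $m$, then*
$$E(N_i)\ge c\Big(m+\frac{F_i}{\Delta_L}+\frac{t_i}{m\Delta_L}\Big). \tag{3.2}$$

### 3.2. THREE-STAGE PROCEDURE

Fix an integer $A\ge8$ and proceed as follows.

1. Take $2A$ observations from each $\pi_i$ and compute $\hat t_i$. Put $r_i=A+\lceil(\hat t_i/\Delta_L)^{1/2}\rceil$.

2. Take $2r_i$ new observations from $\pi_i$ and compute $W_{ii}$. With $\hat t_i$ from Step 1, put
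$$n_i=2+\lceil A(W_{ii}^{1/2}+\hat t_i/r_i)/\Delta_L\rceil .$$

3. Take $n_i$ new observations from $\pi_i$. Reject $H_0$ if and only if their statistic satisfies $\tilde T_{\mathbf n}>\Delta_L/2$.

Replacing $r_i$ by a constant $r\ge A$ gives a two-stage version with $m=2A+2r$.

**Theorem 3.2.** *For every $\gamma_0>0$ there is $A=A(\gamma_0,\kappa)$ such that both versions have both error probabilities at most $\gamma_0$, for all $p$, $\Delta_L$ and $\pi_1,\pi_2\in\mathcal P_\kappa$. At all such populations, the two versions satisfy the reverse of (3.1) and of (3.2), respectively, with a constant depending only on $\gamma_0$ and $\kappa$.*

**Remark 3.1.** If $F_1,F_2$ were known, Step 3 would need only $O(1+F_i/\Delta_L)$ observations. So the last term of (3.1) is the price of not knowing the covariance matrices. For $\boldsymbol\Sigma_i=\mathbf I_p$, its ratio to $C_i$ has order $\Delta_L^{1/2}$.

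**Remark 3.2.** Take $\boldsymbol\Sigma_i=\sigma\mathbf I_p$ in (3.2), and let $\sigma\to0$ and $\sigma\to\infty$. For some $\sigma$, a valid two-stage procedure is worse than the three-stage procedure by a factor of order at least $\max(m,p^{1/2}/m)\ge p^{1/4}$.

## 4. ATTAINING THE EXACT BOUND

### 4.1. A PROCEDURE WITH AN ACCEPTANCE CHECK

Given samples of sizes $n_1,n_2$, number the observations $\mathbf x_k$ consecutively, and let $i(k)$ be the population of $\mathbf x_k$. Form the Gram matrix of the vectors $\pm\mathbf x_k/n_{i(k)}$, with the minus sign for $\pi_2$, and set its diagonal to zero.

Let $\Pi$ be the Frobenius projection onto the space of matrices with zero diagonal and off-diagonal entries $b_{k,i(l)}+b_{l,i(k)}$, for arbitrary real $b_{k,1},b_{k,2}$. Let $\mathbf R$ be the Gram matrix minus its projection. This is a two-sample form of the U-centring of Székely and Rizzo (2014). Define
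$$\hat s=\sqrt2\,\|\mathbf R\|_F,\qquad \hat a=2\max_k\|\mathbf x_k-\bar{\mathbf x}_{i(k)}\|^2/n_{i(k)}^2 .$$

Fix $\gamma\in(0,1/3)$. We call $(s,a)$ a *design* if
$$D(s,a)=(1-\gamma)\Delta_L\quad\text{and}\quad M(z_\alpha)\le s/a\le M(-z_\beta). \tag{4.1}$$
Given $\varepsilon>0$ and an integer $r\ge4$, proceed as follows.

1. Take $2r$ observations from each population. Substitute (1.2) into $s_{\mathbf n}$ and $a_{\mathbf n}$ to obtain $\tilde s_{\mathbf n}$ and $\tilde a_{\mathbf n}$. Call $\mathbf n$ *eligible* if $n_1,n_2\ge r$ and $D(\tilde s_{\mathbf n},\tilde a_{\mathbf n})\le(1-2\gamma)\Delta_L$. By any rule based on the pilot sample, choose an eligible $\mathbf n$ and a design with $s\ge(1+\gamma)\tilde s_{\mathbf n}$ and $a\ge(1+\gamma)\tilde a_{\mathbf n}$.

2. Take $n_i$ new observations from $\pi_i$, and draw an independent $Z\sim N(0,1)$. Stop and accept $H_0$ if the new observations satisfy
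$$\hat s\le s,\quad \hat a\le a,\quad \|\mathbf R\|\le\varepsilon\Delta_L,\quad \tilde T_{\mathbf n}+\sqrt{s^2-\hat s^2}\,Z\le z_\alpha s. \tag{4.2}$$

3. Otherwise, decide by the three-stage procedure on new data, with $\gamma_0=\min\{\alpha,\beta(1-e^{-\gamma L})/2\}$.

The design in Step 1 exists. By (2.3), we can raise $\tilde s_{\mathbf n}$ or $\tilde a_{\mathbf n}$ until their ratio satisfies (4.1) without changing $D$, and then scale both up. If both vanish, any design will do.

**Theorem 4.1.** *There are $\varepsilon>0$ and $r_0$, depending only on $(\alpha,\beta,\kappa,\gamma)$, such that the following hold.*

*(a) If $r\ge r_0$, the procedure is valid for every $p$ and $\Delta_L$.*

*(b) Assume (C-ii), (C-iii), $\boldsymbol\mu_1=\boldsymbol\mu_2$ and $r\to\infty$. Then the probability of accepting in Step 2 tends to $1-\alpha$. With probability tending to one, every $\mathbf n$ with $n_1,n_2\ge r$ and $D(s_{\mathbf n},a_{\mathbf n})\le(1-3\gamma)\Delta_L$ is eligible.*

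**Corollary 4.1.** *Assume (C-ii), (C-iii) and $\boldsymbol\mu_1=\boldsymbol\mu_2$. If $\limsup D(s_{\mathbf n},a_{\mathbf n})/\Delta_L<1$, then $\mathbf n$ is adequate for some valid procedure.*

*Let $C^\circ$ be the minimum of $n_1+n_2$ over positive reals with $D(s_{\mathbf n},a_{\mathbf n})\le\Delta_L$. If $r\to\infty$ and Step 1 chooses an eligible pair with the smallest sum, then Steps 1 and 2 use at most $C^\circ/(1-3\gamma)+6r$ observations with probability tending to one.*

**Remark 4.1.** The exact constant concerns criterion (2.1). For expected sample sizes we determine only the order. The constants $\varepsilon$ and $r_0$ come from a compactness argument and are not explicit.

### 4.2. THRESHOLD FOR THE AOSHIMA–YATA SAMPLE SIZE

**Corollary 4.2.** *Assume (C-iii) and $\boldsymbol\mu_1=\boldsymbol\mu_2$, and let $\boldsymbol\Sigma_2$ be a multiple of $\boldsymbol\Sigma_1$. Put*
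$$\Delta^*=\frac{(z_\alpha+z_\beta)\beta}{\phi(z_\beta)}\cdot\frac{F_1(F_1^{1/2}+F_2^{1/2})^2}{t_1}.$$

*(a) Under (C-ii), if $\Delta_L\le\Delta^*$, then for each fixed $c>1$ the pair $n_i=\lceil cC_i\rceil$ is adequate for some valid procedure.*

*(b) Under (C-i), if $\liminf\Delta_L/\Delta^*>1$, then no pair with $n_i\le\{1+o(1)\}C_i$ is adequate for any valid procedure.*

### 4.3. EXAMPLE

Let $\boldsymbol\Sigma_1=\boldsymbol\Sigma_2$, $\alpha=0.05$ and $\beta=0.1$, and put $\omega=\Delta_Lt_1/F_1^2$. The minimum $C^\circ$ is attained at $n_1=n_2$. Table 1 evaluates (2.2) in this case.

**Table 1.** Ratio of the boundary sample size to the sample size (1.1).

| $\omega$ | $\le6.67$ | 18.4 | 38.8 | 112 | $\ge764$ |
|---|---|---|---|---|---|
| $C^\circ/(C_1+C_2)$ | 1 | 1.25 | 1.69 | 2.75 | $0.256\sqrt\omega$ |

In the last column, $n_i=(2Lt_i/\Delta_L)^{1/2}$ does not involve $\mathrm{tr}(\boldsymbol\Sigma_i^2)$ at all. For the setting of Table 2 of AY with $p=1600$, Corollary 4.2 gives $\Delta^*\approx14.2$, so their choice $\Delta_L=10$ lies below the threshold.

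## APPENDIX

We rescale the data so that $\Delta_L=1$. In the lower bounds we also translate the common mean to $\mathbf 0$. Since $F_i/n_i\le s_{\mathbf n}$, condition (C-iii) gives, uniformly in $\mathbf n$,
$$\|\boldsymbol\Gamma\|=o(s_{\mathbf n}). \tag{A.1}$$

Let $\boldsymbol\nu_1,\dots,\boldsymbol\nu_K$ be independent $N_p(\mathbf 0,\boldsymbol\Omega)$ centres with average $\bar{\boldsymbol\nu}$, and let $\tau>0$. Given the centres, let $Q_\rho$ be the law of $\xi\boldsymbol\nu_J+\sqrt\tau\,\mathbf g$. Here the label $J$ is uniform on $\{1,\dots,K\}$, the sign $\xi=\pm1$ has mean $\rho$, and $\mathbf g\sim N_p(\mathbf 0,\mathbf I)$, all independently.

The mean of $Q_\rho$ is $\rho\bar{\boldsymbol\nu}$. After averaging over the centres, *observations with distinct labels are independent $N_p(\mathbf 0,\boldsymbol\Omega+\tau\mathbf I)$ vectors.*

**Lemma A.1.** *For $\rho\in[0,1/2]\cup\{1\}$, we have $P(Q_\rho\notin\mathcal P_\kappa)=O(1/K)$, with a constant depending only on $\kappa$.*

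*Proof.* Let $\mathbf V=[\boldsymbol\nu_1,\dots,\boldsymbol\nu_K]$. The covariance matrix of $Q_\rho$ is $\mathbf V\mathbf V^T/K-\rho^2\bar{\boldsymbol\nu}\bar{\boldsymbol\nu}^T+\tau\mathbf I$. Let $\mathbf U$ be an independent Haar matrix in the group of orthogonal matrices that fix $\mathbf 1=(1,\dots,1)^T$. Replacing $\mathbf V$ by $\mathbf V\mathbf U$ changes neither its distribution nor this covariance matrix.

Condition on $\mathbf V$. Fix an eigenbasis in which all but at most $K$ vectors are orthogonal to the range of $\mathbf V$. Those vectors have Gaussian scores. For any other basis vector $\mathbf h$, we have $\mathbf h^T\mathbf V\mathbf U=b\mathbf 1^T+\sigma\mathbf e^T$, where $b$ and $\sigma\ge0$ are fixed and $\mathbf e$ is uniform on the sphere of radius $\sqrt K$ in $\mathbf 1^\perp$.

Put $m_j=K^{-1}\sum_ke_k^j$ and $\epsilon=(\kappa-3)/5$. Represent $\mathbf e$ as a standardized normal sample, and apply the fourth-moment Markov inequality to its first four sample moments. This gives $|m_3|\le\epsilon$ and $|m_4-3|\le\epsilon$, except with probability $O(K^{-2})$.

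The variable $\xi(b+\sigma e_J)$ has variance $v=(1-\rho^2)b^2+\sigma^2$ and fourth central moment
$$(1-\rho^2)\{(1+3\rho^2)b^4+6b^2\sigma^2+4b\sigma^3m_3\}+\sigma^4m_4\le(3+5\epsilon)v^2=\kappa v^2 .$$
Here we used $1+3\rho^2\le3(1-\rho^2)$ for $\rho\le1/2$; for $\rho=1$ the first term vanishes. Adding an independent Gaussian variable preserves the kurtosis bound. A union bound over at most $K$ vectors finishes the proof. $\square$

**Proof of Theorem 2.1.** Suppose that $D(s_{\mathbf n},a_{\mathbf n})\ge d>1$ along a subsequence. Enlarging $n_i$ preserves adequacy. First replace $n_i$ by $\max\{n_i,\lceil t_i^{1/4}\rceil\}$. The inequality survives for large $p$, because $a_{\mathbf n}\to\infty$ along the terms that change. Then multiply both sizes by a common factor at least one and round up, so that $D(s_{\mathbf n},a_{\mathbf n})\to d$.

Passing to a further subsequence, we may assume that $n_i\to\infty$ and $(s_{\mathbf n},a_{\mathbf n})\to(s,a)$ with $D(s,a)=d$. By symmetry, assume $a_{\mathbf n}=2t_1/n_1^2$.

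Take the maximizer $w$ in (2.2), and slightly shrink the nonzero vector $(z_\alpha-w,\log\{\Phi(w)/\beta\})$. After a further small perturbation, we obtain $\vartheta,\Lambda>0$ and $\epsilon\in(0,1)$ with
$$\vartheta s+(1-\epsilon)\Lambda a>1,\qquad e^{-\Lambda}\Phi(z_\alpha-\vartheta)>\beta. \tag{A.2}$$

Put $K=\lceil n_1^2/(2\Lambda)\rceil$, $\tau=\epsilon\lambda_{1p}$, $\boldsymbol\Omega=\boldsymbol\Sigma_1-\tau\mathbf I$ and $\varsigma=2\vartheta/s_{\mathbf n}$. Draw $\mathbf y\sim N_p(\mathbf 0,\varsigma\mathbf I)$ independently of the centres. Let $\pi_1'$ be $Q_1$ shifted by $\boldsymbol\Sigma_1\mathbf y/n_1$, and let $\pi_2'=N_p(-\boldsymbol\Sigma_2\mathbf y/n_2,\boldsymbol\Sigma_2)$.

The difference of their means is $\boldsymbol\Gamma\mathbf y+\bar{\boldsymbol\nu}$, a centred Gaussian vector with covariance matrix $\varsigma\boldsymbol\Gamma^2+\boldsymbol\Omega/K$. The trace of this matrix is bounded and is at least $\vartheta s+(1-\epsilon)\Lambda a+o(1)$. Its spectral norm tends to zero by (A.1) and (C-iii). Hence $\Delta\ge1$ with probability tending to one. By Lemma A.1 and validity, the acceptance probability averaged over this random alternative is at most $\beta+o(1)$.

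Let $\mathcal E$ be the event in (2.1). It depends only on the first $n_i$ observations of each population and on the randomization. The first $n_1$ labels are distinct with probability tending to $e^{-\Lambda}$. Given distinct labels and $\mathbf y$, the data are Gaussian, and their likelihood ratio to the null is
$$\exp\{\mathbf y^T(\bar{\mathbf x}_1-\bar{\mathbf x}_2)-\mathbf y^T\boldsymbol\Gamma\mathbf y/2\}.$$
Let $\ell$ be its average over $\mathbf y$, and let $d_j$ be the eigenvalues of $\varsigma\boldsymbol\Gamma$. Under the null, with independent standard normal $Z_j$,
$$\log\ell=\frac12\sum_j\Big\{\frac{d_jZ_j^2}{1+d_j}-\log(1+d_j)\Big\}.$$
Since $\max_jd_j\to0$ and $\sum_jd_j^2=2\vartheta^2$, Lyapunov's theorem gives $\log\ell\Rightarrow N(-\vartheta^2/2,\vartheta^2)$.

For any $c>0$, we have $E(\ell 1_{\mathcal E})\ge cP(\mathcal E)-E(c-\ell)_+$. Taking $c=\exp(\vartheta z_\alpha-\vartheta^2/2)$ gives $\liminf E(\ell1_{\mathcal E})\ge\Phi(z_\alpha-\vartheta)$. The average acceptance probability is therefore at least $e^{-\Lambda}\Phi(z_\alpha-\vartheta)+o(1)$. By (A.2), this is a contradiction. $\square$

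**Proof of Remark 2.2.** In the original units, $t_1/K=O(\Delta_L)=O(1)$. The covariance matrix of $\pi_1'$ lies between $\tau\mathbf I$ and $\tau\mathbf I+\mathbf V\mathbf V^T/K$. Its trace is $O_p(p)$, and
$$E\|\mathbf V\mathbf V^T/K\|_F^2\le2F_1^2+t_1^2/K=O(p).$$
Chevet's inequality $E\|\mathbf V\|\le(K\lambda_{11})^{1/2}+t_1^{1/2}$ shows that its largest eigenvalue is $o_p(p^{1/2})$. Thus the required conditions hold outside an event of arbitrarily small probability. The strict inequality in (A.2) lets us select a nonrandom sequence of such alternatives. $\square$

**Proof of Theorem 3.1.** Take $i=1$, keep $\pi_2$ fixed, and put $\delta=(1-\alpha-\beta)/6$. The probability of $\{\text{accept},\,N_1=0\}$ does not depend on $\pi_1$, so it is at most $\beta$. Hence $E(N_1)\ge6\delta$. Let $n=\lfloor E(N_1)/\delta\rfloor$, which we may assume finite, and let $\mathcal E=\{\text{accept},\,N_1\le n\}$. Then $P(N_1>n)\le\delta$ and $P(\mathcal E)\ge\beta+5\delta$.

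The first step is the classical Gaussian argument. Shift $\pi_1$ by the unit vector $\sum_j\pm\lambda_{1j}\mathbf h_{1j}/F_1$, with independent fair signs. For $n$ observations, the resulting mixture satisfies
$$1+\chi^2=\prod_j\cosh(n\lambda_{1j}/F_1^2)\le\exp\{n^2/(2F_1^2)\}.$$
Its total variation distance from the null is at least $5\delta$, so $n\ge cF_1$.

Next take $\tau=\lambda_{1p}/2$ and $\boldsymbol\Omega=\boldsymbol\Sigma_1-\tau\mathbf I$. A centred Gaussian vector satisfies $Ee^{-u\|\mathbf g\|^2}\le(1+2uE\|\mathbf g\|^2)^{-1/2}$, and hence $P(\|\mathbf g\|^2\le xE\|\mathbf g\|^2)\le\sqrt{ex}$. So for some $c_1>0$, we have $\|\bar{\boldsymbol\nu}\|^2\ge c_1t_1/K$ with probability at least $1-\delta$. Choose an integer $K_0\ge1/\delta$ such that the probability in Lemma A.1 is at most $\delta$ for $K\ge K_0$. Write $\bar P_\rho$ for probability under $\pi_1=Q_\rho$, averaged over the centres.

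Let $K=K_0n^2$, so that the first $n$ labels are distinct with probability at least $1-\delta$. If $K\le c_1t_1$, then $P(\mathcal E)\le\bar P_1(\mathcal E)+\delta\le\beta+3\delta$, which is false. Thus $n\ge ct_1^{1/2}$, and (3.1) follows.

For (3.2), let $K=K_0m^2$. If $4K>c_1t_1$, then $N_1\ge m\ge ct_1/m$. Otherwise put $\rho=\{K/(c_1t_1)\}^{1/2}\le1/2$. The law of the pilot sample under $\bar P_0$ is within $\delta$ of its Gaussian law in total variation, so $\bar P_0(N_1>n)\le2\delta$. Validity then gives
$$\bar P_0(\mathcal E)\ge\beta+3\delta,\qquad\bar P_\rho(\mathcal E)\le\beta+2\delta .$$

Write $\boldsymbol\nu_k=\epsilon_k\boldsymbol\nu_k'$, with fair signs $\epsilon_k$ independent of each other and of the Gaussian vectors $\boldsymbol\nu_k'$. Given the $\boldsymbol\nu_k'$, an observation is a function of $(J,\xi\epsilon_J)$ and independent noise. As in Paninski (2008), $n$ such pairs satisfy
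$$1+\chi^2=E\Big(1+\frac{\rho^2}{K}\sum_k\epsilon_k\epsilon_k'\Big)^n\le\exp\Big(\frac{n^2\rho^4}{2K}\Big),$$
where $\epsilon'$ is an independent copy of $\epsilon$. Hence $n\ge c\sqrt K/\rho^2\ge c't_1/m$. Combining this with (3.1) and $N_1\ge m$ proves (3.2). $\square$

**Lemma A.2.** *Let $\mathbf y_1,\dots,\mathbf y_r$, $r\ge2$, be i.i.d. from a centred law in $\mathcal P_\kappa$ with covariance matrix $\boldsymbol\Sigma$. Let $t=\mathrm{tr}(\boldsymbol\Sigma)$, $F=\|\boldsymbol\Sigma\|_F$ and $W=\sum_{k\ne l}(\mathbf y_k^T\mathbf y_l)^2/\{r(r-1)\}$. Then $E\|\mathbf y_1\|^4\le\kappa t^2$ and, with a constant depending only on $\kappa$,*
$$P(W<F^2/8)=O\{1/r+t^2/(r^2F^2)\}.$$

*Proof.* The bound $E(z_j^2z_k^2)\le\kappa$ gives $E\|\mathbf y\|^4\le\kappa t^2$ and $E(\mathbf y^T\boldsymbol\Sigma\mathbf y)^2\le\kappa F^4$.

Let $\mathbf y'=\mathbf y1(\|\mathbf y\|^2\le4\kappa t)$, and define $W'\le W$ from the truncated vectors. The discarded event has probability at most $1/(4\kappa)$. By the Cauchy–Schwarz inequality, it contributes at most $1/2$ to each $E(z_j^2)$. In the eigenbasis, $E(\mathbf y'\mathbf y'^T)$ therefore has diagonal entries at least $\lambda_j/2$, and so $E(W')\ge F^2/4$.

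Hoeffding's variance formula gives
$$\mathrm{Var}(W')\le\frac{4\kappa F^4}{r}+\frac{2(4\kappa t)^2F^2}{r(r-1)}.$$
Chebyshev's inequality completes the proof. $\square$

**Proof of Theorem 3.2.** The differences $\mathbf y_{ik}$ have laws in $\mathcal P_\kappa$. Thus $\hat t_i\ge t_i/2$ except with probability $4\kappa/A$. Condition on an outcome of Step 1 with this property.

If $F_i\le\sqrt A\,t_i/(2r_i)$, then $n_i\ge\sqrt A\,F_i$. Otherwise Lemma A.2 gives $W_{ii}\ge F_i^2/8$ except with probability $O(1/A)$, and again $n_i\ge\sqrt A\,F_i$.

The variance formula (3.3) of AY needs only second moments. Given $\mathbf n$, it yields
$$\mathrm{Var}(\tilde T_{\mathbf n})\le4\Big(\sum_i\frac{F_i}{n_i}\Big)^2+4\Delta\sum_i\frac{F_i}{n_i}\le\frac{16}{A}+\frac{8\Delta}{\sqrt A}.$$
An error requires $|\tilde T_{\mathbf n}-\Delta|\ge\max(\Delta,1)/2$, so both error probabilities are $O(A^{-1/2})$.

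The bounds on $E(N_i)$ follow from $E(W_{ii}^{1/2})\le F_i$, $E(\hat t_i)=t_i$ and Jensen's inequality. We use $\hat t_i/r_i\le\hat t_i^{1/2}$ for three stages and $r\ge m/4$ for two. $\square$

The next lemma describes a U-statistic on the event that none of its terms is large. Mixed normal and Poisson limits for U-statistics go back to Jammalamadaka and Janson (1986). The last step of the proof is the conditioning principle described by Jakubowski (1986).

**Lemma A.3.** *Consider a triangular array of independent centred vectors $\mathbf v_k$ with uniformly bounded norms and covariance matrices $\boldsymbol\Omega_k$. Suppose that $\boldsymbol\Psi=\sum_k\boldsymbol\Omega_k$ satisfies $\mathrm{tr}(\boldsymbol\Psi^2)=O(1)$ and $\|\boldsymbol\Psi\|\le\eta^6$, where $\eta\to0$. Put $h_{kl}=\mathbf v_k^T\mathbf v_l$, $I_{kl}=1(|h_{kl}|>\eta)$ and $f_{kl}=h_{kl}(1-I_{kl})$. Let $\mathcal N$ be the event that $I_{kl}=0$ for all $k<l$. With sums over $k<l$, put*
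$$\Lambda_n=\sum E(I_{kl}),\qquad B_n=\sum E(h_{kl}I_{kl}),\qquad\sigma_n^2=\sum E(f_{kl}^2).$$
*Then $\sum f_{kl}^2=\sigma_n^2+o_p(1)$, and $P(\mathcal N)\to0$ if $\Lambda_n\to\infty$. If $(\Lambda_n,B_n,\sigma_n)$ has a finite limit $(\Lambda,B,\sigma)$, then for every real $\theta$,*
$$E\big(e^{\mathrm i\theta\sum h_{kl}}1_{\mathcal N}\big)\to\varphi:=\exp(-\Lambda-\mathrm i\theta B-\theta^2\sigma^2/2).$$

*Proof.* Let $g_k=\mathbf v_k^T\boldsymbol\Psi\mathbf v_k$. Then $g_k=O(\eta^6)$ and $\sum_kE(g_k)=O(1)$, so $\sum_kE(g_k^2)=O(\eta^6)$.

Let $\psi_{kl}$ denote any one of $I_{kl}$, $h_{kl}I_{kl}$ and $f_{kl}^2$. Since $|\psi_{kl}|\le h_{kl}^2/\eta^2$,
$$\sum_kE\Big\{\sum_{l\ne k}E(|\psi_{kl}|\mid\mathbf v_k)\Big\}^2\le\eta^{-4}\sum_kE(g_k^2)=O(\eta^2). \tag{A.3}$$
By Hoeffding's decomposition, $\mathrm{Var}(\sum\psi_{kl})\le\sum E(\psi_{kl}^2)+O(\eta^2)$. This bound is $O(\eta^2)$ for $f_{kl}^2$ and $\Lambda_n+O(\eta^2)$ for $I_{kl}$. The first two claims follow from Chebyshev's inequality.

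Let $X_l$, $X_l'$ and $J_l$ be the sums over $k<l$ of $h_{kl}$, $f_{kl}$ and $I_{kl}$. Put $Y_l=e^{\mathrm i\theta X_l'}1(J_l=0)$, so that $\prod_lY_l=e^{\mathrm i\theta\sum h_{kl}}1_{\mathcal N}$. Taylor's formula gives
$$|Y_l-1-\mathrm i\theta X_l'+\theta^2X_l'^2/2+J_l|\le|\theta X_l'|^3+|\theta X_l'|J_l+J_l(J_l-1).$$
Let a superscript $(k)$ mean that term $k$ is omitted. Then $I_{kl}X_l'=I_{kl}X_l'^{(k)}$ and, with indices below $l$,
$$\sum_{j\ne k}(h_{jl}h_{kl}-f_{jl}f_{kl})=\sum_kh_{kl}I_{kl}(X_l^{(k)}+X_l'^{(k)}).$$
Consequently,
$$Y_l-1=\mathrm i\theta X_l-\theta^2\sum_{j<k<l}h_{jl}h_{kl}-\sum_{k<l}\Big(I_{kl}+\mathrm i\theta h_{kl}I_{kl}+\frac{\theta^2}2f_{kl}^2\Big)+\varrho_l, \tag{A.4}$$
where $|\varrho_l|$ is at most a constant times
$$|X_l'|^3+J_l(J_l-1)+\sum_{k<l}I_{kl}\big(|X_l^{(k)}|+|X_l'^{(k)}|\big).$$

Given $\mathbf v_l$, the variables $h_{kl}$, $k<l$, are independent and centred, with total variance at most $g_l$. Conditionally, $\sum_kE(I_{kl})\le g_l/\eta^2$ and $\sum_k|E(f_{kl})|\le g_l/\eta$. Using Rosenthal's inequality for the first term, the three terms have conditional expectations
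$$O(\eta g_l+g_l^{3/2}+g_l^3/\eta^3),\qquad O(g_l^2/\eta^4),\qquad O\{(g_l/\eta^2)(g_l^{1/2}+g_l/\eta)\}.$$
Each is $O(\eta g_l)$, so $\sum_lE|\varrho_l|\to0$.

Let $E_l$ denote expectation given $\mathbf v_1,\dots,\mathbf v_{l-1}$, and put $\bar Y_l=E_l(Y_l)$. Apply $E_l$ to (A.4) and sum over $l$. The first term vanishes. The second becomes $-\theta^2\sum_{j<k}\mathbf v_j^T(\sum_{l>k}\boldsymbol\Omega_l)\mathbf v_k$, which is centred with variance at most $\theta^4\|\boldsymbol\Psi\|^2\mathrm{tr}(\boldsymbol\Psi^2)\to0$. The third becomes a sum of independent functions of the $\mathbf v_k$, with variance $O(\eta^2)$ by (A.3). Hence, in probability,
$$\sum_l(\bar Y_l-1)\to-\Lambda-\mathrm i\theta B-\theta^2\sigma^2/2 .$$

Next, $|\bar Y_l-1|\le E_l(J_l)+\theta^2E_l(X_l^2)/2$. With $V_l=\sum_{k<l}\mathbf v_k^T\boldsymbol\Omega_l\mathbf v_k$, we have $E_l(J_l)\le V_l/\eta^2$ and
$$\sum_lE(V_l^2)\le\sum_l(Eg_l)^2+\sum_kE(g_k^2)=O(\eta^6),\qquad E\{E_l(X_l^2)-V_l\}^2\le2(Eg_l)^2 .$$
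Thus $\sum_lE|\bar Y_l-1|^2\to0$, and $\prod_l\bar Y_l\to\varphi$ in probability.

Replace $Y_l$ and $\bar Y_l$ by $1$ from the first $l$ at which $|\bar Y_1\cdots\bar Y_l|<|\varphi|/2$. This rule is predictable. Since $|\bar Y_l|\le1$, it changes nothing with probability tending to one. The product $\prod_l(Y_l/\bar Y_l)$ now has mean one and modulus at most $2/|\varphi|$. By bounded convergence,
$$E\prod_lY_l-\varphi=E\Big\{\prod_l(Y_l/\bar Y_l)\Big(\prod_l\bar Y_l-\varphi\Big)\Big\}\to0.\qquad\square$$

For the remaining proofs, put $\mathbf u_k=\pm(\mathbf x_k-\boldsymbol\mu_{i(k)})/n_{i(k)}$, so that $\sum_k\mathrm{Cov}(\mathbf u_k)=\boldsymbol\Gamma$. Let $\mathbf G$ be their Gram matrix with zero diagonal. Changing the means alters the Gram matrix only by an element of the range of $\Pi$. Hence $\mathbf R=\mathbf G-\Pi\mathbf G$.

The entries $G_{kl}$, $k<l$, are centred and uncorrelated. Their variance is constant on each of the two within-sample blocks and on the between-sample block. The projection $\Pi$ acts on these blocks separately, with ranks at most $n_1$, $n_2$ and $n_1+n_2$. Therefore
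$$E\|\mathbf G-\mathbf R\|_F^2\le s_{\mathbf n}^2/\min_in_i. \tag{A.5}$$
Expanding the statistic gives
$$\tilde T_{\mathbf n}=\Delta+2(\boldsymbol\mu_1-\boldsymbol\mu_2)^T\sum_k\mathbf u_k+\sum_{k\ne l}G_{kl}+O_p\big(s_{\mathbf n}/\min_in_i\big). \tag{A.6}$$

**Lemma A.4.** *Let $\mathcal A$ be the event (4.2). Take any sequence of dimensions, designs and populations in $\mathcal P_\kappa$ with $\Delta\ge1$. If $n_1,n_2\to\infty$ and $\varepsilon\to0$, then $\limsup P(\mathcal A)\le\beta e^{-\gamma L}$.*

*Proof.* The designs form a compact subset of $(0,\infty)^2$. We may therefore assume that $P(\mathcal A)$ has a positive limit and that the designs converge to a design $(s,a)$. Below, "on $\mathcal A$" allows an exceptional event of probability tending to zero.

*Step 1: the norms are bounded.* Let $\bar{\mathbf u}_i$ be the average of the $\mathbf u_k$ in sample $i$. By the fourth-moment bound in Lemma A.2, the average of $\|\mathbf u_k-\bar{\mathbf u}_i\|^2$ in that sample is $\{1+o_p(1)\}t_i/n_i^2$. This average is bounded on $\mathcal A$. Hence $t_i/n_i^2=O(1)$ and $\|\bar{\mathbf u}_i\|=o_p(1)$. So there are constants $b\to a/2$ with $\max_k\|\mathbf u_k\|^2\le b$ on $\mathcal A$.

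*Step 2: $s_{\mathbf n}$ is bounded.* Otherwise, along a subsequence, $F_i/n_i\ge s_{\mathbf n}/\sqrt8\to\infty$ for one $i$. Then $t_i/(n_iF_i)\to0$ by Step 1. Lemma A.2 gives $\|\mathbf G\|_F^2\ge s_{\mathbf n}^2/128$ with probability tending to one. By (A.5), $\hat s\to\infty$ in probability, which is a contradiction. It follows that $\|\mathbf G-\mathbf R\|_F=o_p(1)$ and that $\|\mathbf G\|=o(1)$ on $\mathcal A$.

*Step 3: $\lambda_{i1}/n_i\to0$.* Suppose that $\lambda_{i1}/n_i\ge c>0$ along a subsequence. For $\mathbf x_k$ in sample $i$, let $z$ be its first score and put $\zeta_k=z1(z^2\le2\kappa)$. Then $E(\zeta_kz)\ge1/2$.

The vectors $\mathbf w_k=\zeta_k(\mathbf x_k-\boldsymbol\mu_i)$ satisfy $\lambda_{i1}/4\le\|E\mathbf w_k\|^2\le\lambda_{i1}$ and $E(\mathbf w_k\mathbf w_k^T)\le2\kappa\boldsymbol\Sigma_i$. The statistic
$$U=\sum_{k\ne l}\mathbf w_k^T\mathbf w_l/\{n_i(n_i-1)\}$$
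has mean $\|E\mathbf w_k\|^2$ and variance $O(\lambda_{i1}^2/n_i+F_i^2/n_i^2)=o(\lambda_{i1}^2)$. Thus $U\ge\lambda_{i1}/5$ with probability tending to one. But $U\le2\|\mathbf G\|\sum_k\zeta_k^2\le4\kappa n_i\|\mathbf G\|$, which contradicts Step 2.

*Step 4: truncation.* Let $q_k=P(\|\mathbf u_k\|^2>b)$. By Step 1, $\prod_k(1-q_k)$ is bounded away from zero, so $\sum_kq_k=O(1)$. Put $\mathbf m_k=E\{\mathbf u_k1(\|\mathbf u_k\|^2\le b)\}$. Then $\|\mathbf m_k\|^2\le q_k\lambda_{i(k)1}/n_{i(k)}^2$. Step 3 and the Cauchy–Schwarz inequality give $\sum_k\|\mathbf m_k\|\to0$.

The centred vectors $\mathbf v_k=\mathbf u_k1(\|\mathbf u_k\|^2\le b)-\mathbf m_k$ satisfy $\|\mathbf v_k\|^2\le a/2+o(1)$ and $\mathrm{Cov}(\mathbf v_k)\le\mathrm{Cov}(\mathbf u_k)$. On $\mathcal A$, for $k\ne l$,
$$G_{kl}-h_{kl}=\mathbf v_k^T\mathbf m_l+\mathbf m_k^T\mathbf v_l+\mathbf m_k^T\mathbf m_l .$$
Both $E\sum_{k\ne l}(\mathbf v_k^T\mathbf m_l)^2$ and $E(\sum_{k\ne l}\mathbf v_k^T\mathbf m_l)^2$ are at most $(\sum_i\lambda_{i1}/n_i)(\sum_l\|\mathbf m_l\|)^2$. So the sum of these differences and the sum of their squares are both $o_p(1)$.

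*Step 5: the limit.* Choose $\eta\to0$ so slowly that $\|\boldsymbol\Gamma\|\le\eta^6$ and $\max_{k<l}|h_{kl}|\le\eta$ on $\mathcal A$. Lemma A.3 applies, and it shows that $\Lambda_n$ is bounded. Since $|h_{kl}|\le a/2+o(1)$, we can pass to limits $\Lambda,B,\sigma$, and they satisfy
$$2B\le a\Lambda .$$

On $\mathcal A$ we have $\hat s^2=4\sigma^2+o(1)$, so $2\sigma\le s$. The linear term in (A.6) has variance at most $4\|\boldsymbol\Gamma\|\Delta$. The first two terms of (A.6) therefore add up to at least $1-o_p(1)$. Hence, on $\mathcal A$, the event $\mathcal N$ occurs and
$$1+2\sum_{k<l}h_{kl}+\sqrt{s^2-4\sigma^2}\,Z\le z_\alpha s+o(1).$$
By Lemma A.3, $P(\mathcal N)\to e^{-\Lambda}$, and given $\mathcal N$ the left side converges in law to $N(1-2B,s^2)$. Thus
$$\lim P(\mathcal A)\le e^{-\Lambda}\Phi(w),\qquad w=z_\alpha-(1-a\Lambda)/s .$$

For a design, the maximum in (2.2) is also the maximum over all real $w$, by concavity and (4.1). Therefore
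$$1-a\Lambda+a\log\{\Phi(w)/\beta\}\le1-\gamma .$$
This says that $e^{-\Lambda}\Phi(w)\le\beta e^{-\gamma/a}$. Finally, $aL\le D(s,a)\le1$. $\square$

**Proof of Theorem 4.1.** (a) By Lemma A.4, there are $\varepsilon$ and $r_0$ such that
$$P(\mathcal A)\le\beta(1+e^{-\gamma L})/2$$
for all designs, all $n_1,n_2\ge r_0$ and all populations in $\mathcal P_\kappa$ with $\Delta\ge1$. Otherwise, counterexamples with $\varepsilon=1/j$ and $r_0=j$ would contradict the lemma. Conditioning on the pilot sample and adding the error of Step 3 bounds the type II error by $\beta$. Rejection occurs only in Step 3, so the type I error is at most $\gamma_0\le\alpha$.

(b) Under (C-ii), expanding in the scores gives, for symmetric $\mathbf Q$,
$$\mathrm{Var}\{(\mathbf x-\boldsymbol\mu_i)^T\mathbf Q(\mathbf x-\boldsymbol\mu_i)\}\le\kappa\,\mathrm{tr}\{(\mathbf Q\boldsymbol\Sigma_i)^2\}. \tag{A.7}$$
Applying (A.7) twice shows that the inner product of two independent centred observations has kurtosis at most $(\kappa+1)^2$. The differences $\mathbf y_{ik}$ also satisfy (C-ii), so each estimator in (1.2) has relative variance $O(1/r)$. Hence $\tilde s_{\mathbf n}/s_{\mathbf n}$ and $\tilde a_{\mathbf n}/a_{\mathbf n}$ tend to one in probability, uniformly in $\mathbf n$. This proves the claim about eligibility.

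By conditioning on the pilot sample, it remains to show that $P(\mathcal A)\to1-\alpha$ along nonrandom sequences with $n_i\to\infty$, $s\ge(1+\gamma/2)s_{\mathbf n}$ and $a\ge(1+\gamma/2)a_{\mathbf n}$.

First, $\sum_k\mathrm{Var}(\|\mathbf u_k\|^2)\le\kappa\sum_iF_i^2/n_i^3\to0$ and $\|\bar{\mathbf u}_i\|=o_p(1)$. Thus $\hat a=a_{\mathbf n}+o_p(1)$.

Next put $g_k=\mathbf u_k^T\boldsymbol\Gamma\mathbf u_k$, so that $E(g_k)\le s_{\mathbf n}^2/n_{i(k)}$. By (A.7), both $\sum_kE(g_k^2)$ and $\sum_{k\ne l}E(G_{kl}^4)$ are $O\{\sum_k(Eg_k)^2\}=o(1)$. Hoeffding's decomposition gives $\mathrm{Var}(\|\mathbf G\|_F^2)\to0$. With (A.5), this yields $\hat s^2=s_{\mathbf n}^2+o_p(1)$.

In $E\,\mathrm{tr}(\mathbf G^4)$, separate the terms with four distinct indices and bound them by Hölder's inequality for traces. This gives
$$E\,\mathrm{tr}(\mathbf G^4)\le16\max_i\frac{\mathrm{tr}(\boldsymbol\Sigma_i^4)}{n_i^4}+2\sum_kE(g_k^2)+2\sum_{k\ne l}E(G_{kl}^4)\to0 .$$
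So $\|\mathbf R\|=o_p(1)$, and the first three inequalities in (4.2) hold with probability tending to one.

Finally we use Theorem 1 of Wang and Xu (2022). For i.i.d. samples it assumes that $\min_in_i\to\infty$ and that, uniformly over nonnegative definite $\mathbf Q$, the quadratic form in (A.7) has second moment at most a constant times its squared mean. It states that the standardized $\tilde T_{\mathbf n}$ has, under $H_0$, the same limit laws as $\{\mathbf g^T\boldsymbol\Gamma\mathbf g-\mathrm{tr}(\boldsymbol\Gamma)\}/s_{\mathbf n}$, where $\mathbf g\sim N_p(\mathbf 0,\mathbf I)$.

Its assumption holds by (A.7), and the limit is $N(0,1)$ by (A.1). Since $\mathrm{Var}(\tilde T_{\mathbf n})/s_{\mathbf n}^2\to1$, the left side of the last inequality in (4.2), divided by $s$, converges in law to $N(0,1)$. $\square$

**Proof of Corollaries 4.1 and 4.2.** Suppose that $\limsup D(s_{\mathbf n},a_{\mathbf n})<1$. Then $a_{\mathbf n}$ is bounded, so $n_i\to\infty$ by (C-iii). Take $\gamma$ small and $r\to\infty$ with $r\ge r_0$ and $r=o(\min_in_i)$. Let Step 1 choose $(n_1-2r,n_2-2r)$ whenever it is eligible. Theorem 4.1 shows that $\mathbf n$ is adequate.

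For $c\ge1$, we have $D(s_{c\mathbf n},a_{c\mathbf n})\le D(s_{\mathbf n},a_{\mathbf n})/c$. Multiply the pair attaining $C^\circ$ by $(1-3\gamma)^{-1}$, and round each entry up to an integer at least $r$. The result is eligible with probability tending to one. Adding the $4r$ pilot observations completes the proof of Corollary 4.1.

For proportional covariance matrices and $\mathbf n=(C_1,C_2)$, direct calculation in the original units gives
$$s_{\mathbf n}=\frac{\Delta_L}{z_\alpha+z_\beta},\qquad\frac{a_{\mathbf n}M(-z_\beta)}{s_{\mathbf n}}=\frac{\Delta_L}{\Delta^*}.$$
By (2.2) and (2.3), $D(s_{\mathbf n},a_{\mathbf n})/\Delta_L$ is a nondecreasing function of $\Delta_L/\Delta^*$. It equals one when this ratio is at most one, and it exceeds one otherwise. Part (a) of Corollary 4.2 now follows from Corollary 4.1, and part (b) from Theorem 2.1. $\square$

## REFERENCES

- Aoshima, M. and Yata, K. (2011). Two-Stage Procedures for High-Dimensional Data, *Sequential Analysis* 30: 356-399.
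- Aoshima, M. and Yata, K. (2018). Two-Sample Tests for High-Dimension, Strongly Spiked Eigenvalue Models, *Statistica Sinica* 28: 43-62.
- Bai, Z. and Saranadasa, H. (1996). Effect of High Dimension: By an Example of a Two Sample Problem, *Statistica Sinica* 6: 311-329.
- Baraud, Y. (2002). Non-Asymptotic Minimax Rates of Testing in Signal Detection, *Bernoulli* 8: 577-606.
- Barber, R. F. (2020). Is Distribution-Free Inference Possible for Binary Regression?, *Electronic Journal of Statistics* 14: 3487-3524.
- Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic One- and Two-Sample Tests in High Dimension with Unknown Covariance Structure, arXiv:2109.01730.
- Chen, S. X. and Qin, Y.-L. (2010). A Two-Sample Test for High-Dimensional Data with Applications to Gene-Set Testing, *Annals of Statistics* 38: 808-835.
- Chow, Y. S. and Robbins, H. (1965). On the Asymptotic Theory of Fixed-Width Sequential Confidence Intervals for the Mean, *Annals of Mathematical Statistics* 36: 457-462.
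- Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.
- Jakubowski, A. (1986). Principle of Conditioning in Limit Theorems for Sums of Random Variables, *Annals of Probability* 14: 902-915.
- Jammalamadaka, S. R. and Janson, S. (1986). Limit Theorems for a Triangular Scheme of U-Statistics with Applications to Inter-Point Distances, *Annals of Probability* 14: 1347-1358.
- Lee, Y. and Barber, R. F. (2021). Distribution-Free Inference for Regression: Discrete, Continuous, and in Between, arXiv:2105.14075.
- Paninski, L. (2008). A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data, *IEEE Transactions on Information Theory* 54: 4750-4755.
- Stein, C. (1945). A Two-Sample Test for a Linear Hypothesis Whose Power is Independent of the Variance, *Annals of Mathematical Statistics* 16: 243-258.
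- Székely, G. J. and Rizzo, M. L. (2014). Partial Distance Correlation with Methods for Dissimilarities, *Annals of Statistics* 42: 2382-2412.
- Wang, R. and Xu, W. (2022). An Approximate Randomization Test for High-Dimensional Two-Sample Behrens-Fisher Problem under Arbitrary Covariances, arXiv:2108.01860.
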